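# THE FARTHEST CRITIC CAN STAY UNREAD: A SHORT PROOF OF THE QUERY–FEEDBACK LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that reads all but one of $n$ noisy singleton-avoidance critics has to choose the unread one with care. The query–feedback law of Anonymous (2026) measures the cost of that choice. For row diameter at most $\kappa$, $b=\lceil1/\kappa\rceil$, and enough actions, matching the complete library's recovery and execution rates takes between $\lceil (n-1)/b\rceil$ and $\lceil (n-2)/(b-1)\rceil$ rounds. We give a short, self-contained proof of the whole law. Each round reads the labels whose observed rows lie closest to the convex hull of the rows already read. One convexity inequality controls a round, directly on the noisy data. The proof needs no Schur complements, perturbed inverses, regeneration coupling, or integration across scales, and it retains the recovery bound $C_\kappa nH\delta$. Both lower bounds follow from one elementary two-model comparison.

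## 1 INTRODUCTION

An agent that stores optimal critics also stores information about its dynamics (Letcher et al., 2026). Suppose it holds one critic per state, each minimizing the discounted number of visits to that state. Anonymous (2026), cited below as LC, showed that $n-1$ exact critics determine the transition kernel, but that under noise the safe omission depends on the kernel. The main theorem of LC determines, up to universal factors, how many feedback rounds are needed to find it.

Most of the work in LC is in the upper bound. Its rule ranks labels by an interpolation residual, computed by inverting a noisy matrix. The analysis combines block inverse identities, a relative perturbation bound, a regeneration coupling, and an integral over scales.

We change the score. Restrict the matrix of optimal values to the columns read so far, and view each state as a point. The score of a state is its $\ell_1$ distance from the convex hull of the states already read. Each critic has a sharp peak at its own state. A convex combination that approximates an unread state can therefore put little weight on a newly read batch, so most of that state's distance survives the round. The last unread label is still far from the hull, and this makes it safe to omit.

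The other parts of the proof also shorten, as Table 1 records. No result of LC is assumed.

Table 1: **What replaces each step of the original proof.**

| Step | In LC | Here |
|---|---|---|
| Inverse signs | Induction by state elimination (App. J) | One Neumann series |
| Stable omission | Block inverses, score perturbation, scale integral (Apps. A, E.3, E.4) | Convexity of a distance |
| Joint occupation bound | Regeneration coupling (App. E.2) | Unnecessary for the law; otherwise one truncation |
| Online execution | Average-reward regret, then Abel summation (App. L.3) | One discounted telescoping sum |
| Lower bounds | Two conditional KL arguments (App. B) | One comparison and pigeonhole |

## 2 Setting and feedback depth

**Critics.** There are $n$ states $S$, $A$ actions per state, and a discount $\gamma=1-1/H\in[0,1)$. Let $\mathcal P_\kappa$ be the set of kernels whose rows $P_{sa}$ are pairwise within total variation $\kappa$, where $0<\kappa<1$. The minimum-occupation matrix $M$, with columns $M_g$, and the critics $Q_g$ are defined by

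$$M_{sg}=\mathbf 1\{s=g\}+\gamma\min_a Q_g(s,a),\qquad Q_g(s,a)=P_{sa}M_g. \tag{1}$$

**Acquisition.** An instance fixes $P\in\mathcal P_\kappa$ and a table $Z$ with $|Z_g(s,a)-Q_g(s,a)/H|\le\delta$ in every entry. Both are fixed before the learner draws its random seed. In each round the learner names a batch of unread labels $g$ and then receives their columns $Z_g$. It reads at most $q$ labels in at most $t$ rounds, sees no transitions, and knows $n,A,\kappa,H,\delta$.

**Risks.** For recovery, the learner outputs $\widehat P$ and loses $\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1$. For execution, the instance also fixes a reward $\rho\in[0,1]^n$ and a start $o$, which are disclosed after acquisition. The learner follows any history-dependent policy and loses

$$\frac1H\Big(V_P^*(o)-\mathbb E\sum_{h\ge0}\gamma^h\rho(S_{h+1})\Big),$$

where $V_P^*(o)$ is the optimal value of the expected sum. Each risk is the minimax expected loss.

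**Depth.** The complete-library benchmarks are

$$G_{\rm rec}=\min\{1,nH\delta\},\qquad G_{\rm exec}=\min\Big\{1,\ H\delta,\ \sqrt{\log(eH)/H}\Big\}.$$

For $x\in\{{\rm rec},{\rm exec}\}$, the depth $d_x(q)$ is the least $t\ge1$ for which the risk is at most a constant times $G_x$ for all $H\ge2$ and $\delta\ge0$. The constant may depend on $n,A,\kappa$. If there is no such $t$, then $d_x(q)=\infty$.

**Conventions.** Put

$$b=\lceil1/\kappa\rceil\ge2,\qquad \sigma=1-(b-1)\kappa>0,\qquad \varepsilon=H\delta .$$

Matrix inequalities and positive parts are entrywise. The matrix $M_I$ consists of the columns in $I$, and $e_s$ is a coordinate row or column. A *law* is a probability row, and $\lambda(B)$ is the mass it gives to $B$. With $\operatorname{span}f=\max f-\min f$, any two laws satisfy

$$|(p-p')f|\le \mathrm{TV}(p,p')\operatorname{span}f. \tag{2}$$

We use two textbook facts. A finite discounted Bellman equation has a unique solution, attained by a deterministic stationary policy that is optimal among all policies (Puterman, 1994). The mean of $m$ independent $[0,1]$-valued variables is more than $u$ from its expectation with probability at most $2e^{-2mu^2}$ (Hoeffding, 1963).

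## 3 The query–feedback law

**Theorem 1** (Query–feedback law; LC, Theorem 1)**.** *Let $n\ge3$, $0<\kappa<1$, and $x\in\{{\rm rec},{\rm exec}\}$. When $n\ge b+2$ and $A\ge b+3$,*

$$d_x(q)=\infty\quad(q\le n-2),\qquad \Big\lceil\frac{n-1}{b}\Big\rceil\le d_x(n-1)\le\Big\lceil\frac{n-2}{b-1}\Big\rceil,\qquad d_x(n)=1 .$$

*When $b\ge n-1$, one has $d_x(n-1)=1$ for every action count. In both cases $d_x(n-1)=\Theta(1+n\kappa)$, with universal constants.*

*Proof.* Theorem 2 below gives the upper bounds for recovery. Its round count is one when $b\ge n-1$. For execution, use whichever rule of Proposition 2 has the smaller guarantee, and note that no loss exceeds one.

Both benchmarks vanish at $\delta=0$, so Theorem 3(a) gives infinite depth for $q\le n-2$. Both are at most $nH\delta$, so Theorem 3(b), with $H\to\infty$, excludes every $t$ with $tb<n-1$.

Finally, $1/\kappa\le b<2/\kappa$ and $b-1\ge b/2$ place both ceilings between $\max\{1,n\kappa/3\}$ and $1+2n\kappa$. □

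**Corollary 1** (Capped batches; LC, Corollary 1)**.** *Let $n\ge b+2$ and $A\ge b+3$. With at most $W\ge1$ labels per round, the depth at budget $n-1$ is $\Theta(1+n\max\{\kappa,W^{-1}\})$.*

Indeed, the two parts of Theorem 3 force $t\min\{W,b\}\ge n-1$, and Theorem 2 allows batches of size $\min\{W,b-1\}$.

## 4 Inverse signs and peaked columns

Two properties of $M$ drive the upper bound. Appendix A proves the lemmas of this section.

**Lemma 1** (Inverse signs)**.** *The matrix $M$ is invertible. Its inverse $C$ satisfies $C\le\mathrm{Id}$ and $c:=C\mathbf 1\ge H^{-1}\mathbf 1$. Every row of $C$ has $\ell_1$ norm at most $2$.*

Center and rescale each column:

$$D_g=M_g-\big(\min_sM_{sg}\big)\mathbf 1,\qquad \Delta_g=\operatorname{span}M_g,\qquad \varphi_g=D_g/\Delta_g .$$

Let $N$ be the largest row sum of $M$, and $L$ the largest row sum of $D$.

**Lemma 2** (Peaked columns)**.** *Let $P\in\mathcal P_\kappa$.*

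*(a) For every $g$, we have $\tfrac12\le\Delta_g\le(1-\kappa)^{-1}$, $\varphi_g(g)=1$, and $0\le\varphi_g(s)\le\kappa$ for $s\ne g$.*

*(b) If $1\le|I|\le b$, some state $k$ has $\sum_{g\in I}\varphi_g(k)\le1-\sigma+2N/H$.*

*(c) For every $g$, we have $c_gN\le1+L$.*

**Which label is safe to omit?** Let $\xi$ be a difference of laws and $y=\xi M$. Then $yc=\xi\mathbf 1=0$. An unobserved coordinate $y_j$ is therefore a combination of the others, with coefficients $-c_g/c_j$. By part (c), these coefficients are bounded once $c_jN$ is bounded below.

Part (a) gives $\tfrac12\le L\le n/(1-\kappa)$, which is enough for Theorem 1 and Corollary 1. The next lemma serves only to make the constant in Theorem 2 independent of $n$.

**Lemma 3** (Dimension-free row sums)**.** *If $P\in\mathcal P_\kappa$ and the integer $\ell$ satisfies $\kappa+\kappa^\ell<1$, then $L\le(\ell+1)/(1-\kappa-\kappa^\ell)$.*

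## 5 Distance to a hull protects the omission

**The hull rule.** For each label read, form

$$\widetilde M_{sg}=\mathbf 1\{s=g\}+\gamma H\min_aZ_g(s,a).$$

These entries are within $\varepsilon$ of those of $M$. Given the set $I$ of labels read so far, score each state by

$$r_I(s)=\min_{\lambda\text{ a law on }I}\big\|(e_s-\lambda)\widetilde M_I\big\|_1 . \tag{3}$$

First read any set $I_1$ of $\min\{b,n-1\}$ labels. In each later round, read the $\min\{b-1,\,n-1-|I|\}$ unread labels of smallest score, breaking ties arbitrarily. Stop when a single label $j$ remains. With $J=S\setminus\{j\}$, output

$$\widehat P_{sa}\in\arg\min_{p\text{ a law on }S}\big\|p\widetilde M_J-HZ_J(s,a)\big\|_\infty . \tag{4}$$

The rule uses neither $\delta$ nor the reward.

**Theorem 2** (Hull upper bound)**.** *Let $n\ge3$, $H\ge1$, and $P\in\mathcal P_\kappa$, with any finite nonempty action sets. The hull rule takes $\lceil(n-2)/(b-1)\rceil$ rounds, and*

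$$\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1\le\min\{2,\,C_\kappa nH\delta\},$$

*where $C_\kappa$ depends only on $\kappa$. The error bound also holds with smaller nonempty batches. Reading all $n$ labels at once and taking $J=S$ in (4) gives error at most $\min\{2,8nH\delta\}$.*

**Why the distance survives a round.** For a set $B$ of labels that have been read, put

$$a_B(s)=\sum_{g\in B}\big(\varphi_g(s)+4\varepsilon\big).$$

By Lemma 2(a), every law $\lambda$ satisfies

$$\lambda_g\le\lambda\varphi_g=\varphi_g(s)+\frac{(\lambda-e_s)M_g}{\Delta_g}\le\varphi_g(s)+4\varepsilon+2\big|(e_s-\lambda)\widetilde M_g\big|.$$

Summing over $B$ gives

$$\lambda(B)\le a_B(s)+2\big\|(e_s-\lambda)\widetilde M_B\big\|_1 . \tag{5}$$

**Lemma 4** (One round)**.** *Suppose a later round adds $B$ to $I$ and leaves $s$ unread. If $r_I(s)\ge\theta$ with $0<\theta\le\frac12$, then $r_{I\cup B}(s)\ge(1-a_B(s))\,\theta$.*

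*Proof.* Put $r=r_I(s)$ and let $\lambda$ attain $r_{I\cup B}(s)$. Write $r_{I\cup B}(s)=x+y$, where $x$ comes from the columns $I$ and $y$ from the columns $B$. In $\mathbb R^I$, the $\ell_1$ distance to the old hull is convex and $1$-Lipschitz. It is zero at the rows in $I$, and at most $r$ at the rows in $B$ because the rule preferred them to $s$. Hence, by (5),

$$r\le x+\lambda(B)\,r\le x+\big(a_B(s)+2y\big)r .$$

Multiplying by $\theta/r\le1$ gives $(1-a_B(s))\theta\le x+2\theta y\le x+y$. □

Inequality (5) also supplies a large score after the first batch. Lemma 4 carries it to the last unread label, whose score Lemma 1 bounds in terms of $c_jN$. Appendix B joins these steps to prove the following statement and Theorem 2.

**Proposition 1** (The last label is stable)**.** *The label $j$ omitted by the hull rule satisfies*

$$\max\{n\varepsilon,\ c_jN\}\ \ge\ \alpha:=\frac{\sigma\eta^2}{8(L+1)},\qquad\text{where }\eta=e^{-2(2L+1)/\sigma}.$$

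**From recovery to execution.** The execution benchmark combines two guarantees, both proved in Appendix C.

**Proposition 2** (Planning and online learning)**.** *Let $P\in\mathcal P_\kappa$ and $H\ge2$.*

*(a) If every row of a kernel $\widehat P$ is within $\zeta$ of the true row in $\ell_1$, an optimal stationary policy for $\widehat P$ loses at most $\zeta/(1-\kappa)$.*

*(b) Some execution rule that ignores the critics loses $O_{n,A,\kappa}\big(\sqrt{\log(eH)/H}\big)$.*

## 6 A faint probe forces feedback

Depth requires a guarantee at every noise level. A lower bound may therefore use a perturbation so faint that the executed trajectory is unlikely to meet it within the horizon. A direct coupling then accounts for all learning during execution.

**Theorem 3** (Two obstructions)**.** *Let $n\ge3$, $H\ge2$, and $t\ge1$. The following bounds hold for both risks.*

*(a) If $A\ge2$ and $q\le n-2$, the risk at $\delta=0$ is at least $\kappa/(32n^3H)$.*

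*(b) If $A\ge b+3$, $q=n-1$, $tb<n-1$, and $0<\delta\le1/(8b^2H^3)$, the risk is at least $\delta H^2/(4n^{b+2})$.*

In each part, one of two actions is tilted slightly toward a state that the learner leaves unread. In (a), the tilt moves mass between two unread states and changes no other critic. In (b), some batch holds $b+1$ labels. Placing the exclusion core of LC on those labels forces the omission outside the core. A tilt of size $\tau$ toward the omitted state then moves the other normalized critics by at most $\tau/H^2$. Appendix D gives the proof.

## 7 Related work and scope

The problem and Theorem 1 are due to LC, whose proof is the only earlier one we know. Letcher et al. (2026) recover kernels from values, and Batra (2026) studies recovery from optimal actions alone.

Several ingredients come from LC and are reproved here: the column shape in Lemma 2(a), the fit (4) with its decoding identity, and the two hard families in slightly altered form. Lemma 1 is the MDP case of its inverse-sign theorem. Our proof takes the factorization in its Lemma 5 and adds one observation: a policy optimal for $g$ yields the signs of column $g$. Lemma 2(b) adapts its overlap argument for the first batch. Lemma 3 is its joint occupation bound with a different constant. LC truncates at the mean to analyze a single chain in its Eq. (147), and we apply that device to $D$ itself.

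Distance to a convex hull is a familiar score in separable nonnegative matrix factorization (Arora et al., 2012; Gillis, 2014). Those methods select distant points from a fully observed matrix, whereas ours leaves them unread while new coordinates arrive. Proposition 2(a) is a simulation lemma (Kearns & Singh, 2002). Part (b) uses optimism with doubling counts (Jaksch et al., 2010) and bounded span (Bartlett & Tewari, 2009; Fruit et al., 2018), as LC does. The lower bounds use the two-point method (Le Cam, 1973).

**Scope.** We prove every assertion of the law, for both risks and for randomized learners. Theorem 2 concerns the hull rule, which solves one linear program per unread label per round. It makes no claim about the cheaper residual rule of LC. Theorem 3 covers the noise range that the law requires, while LC also gives lower bounds at larger noise. As in LC, the constants are conservative and the online rule assumes exact optimization over a confidence set.

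## 8 Conclusion

A batch of $b-1$ peaked columns cannot absorb all the weight of a convex combination that approximates an unread state, and this keeps a stable omission available. A batch of $b+1$ labels can contain an entire hidden core. The exact depth between the two resulting ceilings is not settled here.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

Anonymous. The last critic buys parallelism: A query–feedback law for critic libraries. Manuscript under review for ICLR 2027, 2026.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012. arXiv:1111.0952.

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, 2009. arXiv:1205.2661.

N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

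R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *ICML*, 2018. arXiv:1802.04020.

N. Gillis. Successive nonnegative projection algorithm for robust nonnegative blind source separation. *SIAM Journal on Imaging Sciences*, 7(2), 2014. arXiv:1310.7529.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.

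M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A PROOFS OF THE STRUCTURAL LEMMAS

### A.1 Inverse signs

*Proof of Lemma 1.* Fix $g$, and let $T$ be the transition matrix of a policy attaining the minima in column $g$ of (1). Then $M\le\mathrm{Id}+\gamma TM$, with equality in column $g$. That is,

$$(\mathrm{Id}-\gamma T)M=\mathrm{Id}-G,\qquad G\ge0,\qquad Ge_g=0 .$$

The positive row $u=\mathbf 1^\top(\mathrm{Id}-\gamma T)^{-1}$ satisfies $u-uG=\mathbf 1^\top M>0$, because $M\ge\mathrm{Id}$. So $uG\le\theta u$ for some $\theta<1$, and $X=\sum_{i\ge0}G^i$ converges to $(\mathrm{Id}-G)^{-1}$. Thus $M$ has inverse $C=X(\mathrm{Id}-\gamma T)$. Since $X\ge\mathrm{Id}$ and $Xe_g=e_g$,

$$Ce_g=e_g-\gamma XTe_g\le e_g,\qquad C\mathbf 1=(1-\gamma)X\mathbf 1\ge H^{-1}\mathbf 1 .$$

As $g$ was arbitrary, $C\le\mathrm{Id}$. Hence $C_{ss}\ge c_s>0$, and row $s$ has norm $2C_{ss}-c_s\le2$. □

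### A.2 Peaked columns

*Proof of Lemma 2.* (a) For $s\ne g$, we have $M_{sg}\le\gamma\max M_g<\max M_g$. So $M_g$ is largest at $g$ and smallest at another state. Equation (1) at that state gives a row $p_g$ of $P$ with $\min M_g=\gamma p_gM_g$. Subtracting this from (1) yields

$$D_{sg}=\mathbf 1\{s=g\}+\gamma\min_a(P_{sa}-p_g)D_g . \tag{6}$$

By (2), the last term is at most $\kappa\Delta_g$ in absolute value. Taking $s\ne g$ gives $\varphi_g(s)\le\kappa$. Taking $s=g$ gives $|\Delta_g-1|\le\kappa\Delta_g$, and so the bounds on $\Delta_g$.

(b) Fix $g_0\in I$ and put $p=p_{g_0}$. For every $g$,

$$pD_g=pM_g-\gamma p_gM_g=H^{-1}pM_g+\gamma(p-p_g)D_g .$$

The last term is zero for $g=g_0$ and at most $\kappa\Delta_g$ otherwise. Dividing by $\Delta_g\ge\frac12$ and summing gives $p\sum_{g\in I}\varphi_g\le2N/H+(b-1)\kappa$. Some state $k$ does not exceed this average.

(c) The row sums of $M$ and $D$ differ by a constant, so $M\mathbf 1=N\mathbf 1-v$ with $0\le v\le L\mathbf 1$. Apply $C\le\mathrm{Id}$ to get $Nc=\mathbf 1+Cv\le(1+L)\mathbf 1$. □

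### A.3 Removing the dimension

*Proof of Lemma 3.* Let $T$ be the transition matrix of any deterministic stationary policy, with rows $T_s$. Centering (1) gives $D\le\mathrm{Id}+TD$, and so $D\le\sum_{i<\ell}T^i+T^\ell D$. By (2), $T$ contracts spans by $\kappa$. Applying this to indicators shows that the rows of $T^\ell$ are within total variation $\kappa^\ell$ of one another. Let $\nu$ be one of them. Then

$$E:=(D-\mathbf 1\nu D)_+\le\sum_{i<\ell}T^i+(T^\ell-\mathbf 1\nu)_+D,$$

so the row sums of $E$ are at most $\ell+\kappa^\ell L$.

The row $(T_s-p_g)_+$ has mass at most $\kappa$ and is at most $T_s$. Also $D_g\le(\nu D_g)\mathbf 1+E_g$. Hence (6) gives

$$D_{sg}\le\mathbf 1\{s=g\}+(T_s-p_g)_+D_g\le\mathbf 1\{s=g\}+\kappa\,\nu D_g+T_sE_g .$$

Sum over $g$ and maximize over $s$ to get $L\le1+\kappa L+\ell+\kappa^\ell L$. □

## B PROOF OF THE HULL UPPER BOUND

The error analysis uses only that the first batch has between $1$ and $b$ labels, and that each later batch consists of at most $b-1$ unread labels of smallest score.

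### B.1 The last label is stable

*Proof of Proposition 1.* Put $z=\max\{n\varepsilon,c_jN\}$. Since $\alpha\le\sigma/12$, we may assume $z\le\sigma/12$.

*The first batch leaves a distant label.* Take $k$ from Lemma 2(b) for $I_1$. Lemma 1 gives $N/H\le c_jN\le z$, so $a_{I_1}(k)\le1-\sigma+6z\le1-\sigma/2$. Every law on $I_1$ has $\lambda(I_1)=1$, so (5) gives

$$r_{I_1}(k)\ge\sigma/4 .$$

In particular, $k\notin I_1$.

*The distance persists.* Suppose a later batch $B$ leaves $s$ unread. By Lemma 2(a), the number $a=a_B(s)$ is at most $1-\sigma+4z\le1-\sigma/2$. Therefore $1-a\ge e^{-a/(1-a)}\ge e^{-2a/\sigma}$. The batches are disjoint, so for fixed $s$ the numbers $a_B(s)$ sum to at most $2L+4z\le2L+1$. Iterating Lemma 4, a score of at least $\theta\le\frac12$ stays at least $\eta\theta$ for as long as its label is unread.

Apply this to $k$. If $k\ne j$, then at the start of the round that reads $k$ we have $r_I(j)\ge r_I(k)\ge\eta\sigma/4$, and we apply it again to $j$. In either case,

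$$r_J(j)\ge\eta^2\sigma/4 . \tag{7}$$

*The final distance is $O(z)$.* Fix $i\in J$ and put

$$\lambda=e_j-\frac{e_jC-c_je_i}{C_{jj}} .$$

This row sums to one, vanishes at $j$, and is nonnegative by Lemma 1. So it is a law on $J$, and

$$(e_j-\lambda)M=\frac{e_j-c_j\,e_iM}{C_{jj}},\qquad \|c_j\,e_iM\|_1\le c_jN\le z .$$

Coordinate $j$ gives $(1-z)/C_{jj}\le\Delta_j\le L$, so $1/C_{jj}\le2L$. The other coordinates then give $\|(e_j-\lambda)M_J\|_1\le2Lz$. Replacing $M_J$ by $\widetilde M_J$ adds at most $2n\varepsilon\le2z$. Thus $r_J(j)\le2(L+1)z$, and (7) yields $z\ge\alpha$. □

### B.2 Decoding

*Proof of Theorem 2.* If $b\ge n-1$, there is one round. Otherwise there are $1+\lceil(n-1-b)/(b-1)\rceil$. Both counts equal $\lceil(n-2)/(b-1)\rceil$.

Put $\xi=\widehat P_{sa}-P_{sa}$ and $y=\xi M$. The true row has residual at most $2\varepsilon$ in (4), so the fitted row does too. Replacing $\widetilde M$ by $M$ and $HZ$ by $Q$ costs $\varepsilon$ each, so $|y_g|\le4\varepsilon$ for $g\in J$. By Lemma 1, $\|\xi\|_1=\|yC\|_1\le2\|y\|_1$. When $J=S$, this is at most $8n\varepsilon$.

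For the hull rule, suppose first that $n\varepsilon<\alpha$. Proposition 1 and Lemma 2(c) give $c_g/c_j\le(1+L)/\alpha$ for all $g$. From $yc=0$ we get $|y_j|\le4n\varepsilon(1+L)/\alpha$. Hence

$$\|\xi\|_1\le\frac{8(L+2)}{\alpha}\,nH\delta .$$

If $n\varepsilon\ge\alpha$, the same bound holds because $\|\xi\|_1\le2$. The coefficient increases with $L$. The bound $L\le n/(1-\kappa)$ gives a constant depending only on $n$ and $\kappa$, as Theorem 1 requires. Lemma 3 gives one depending only on $\kappa$. □

## C PROOF OF THE EXECUTION BOUNDS

We prove Proposition 2. Put $w=(1-\kappa)^{-1}$. Let $V$ be the value of a stationary policy in a kernel $K\in\mathcal P_\kappa$. Each $V(s)$ is the average of $\rho+\gamma V$ under a mixture of rows of $K$. So (2) gives $\operatorname{span}V\le\kappa(1+\operatorname{span}V)$, and therefore

$$\operatorname{span}V\le w,\qquad \operatorname{span}(\rho+\gamma V)\le w . \tag{8}$$

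### C.1 Planning

Let a stationary policy have transition matrices $T,\widehat T$ and values $V,\widehat V$ under $P,\widehat P$. Then

$$V-\widehat V=(T-\widehat T)(\rho+\gamma V)+\gamma\widehat T(V-\widehat V).$$

By (2) and (8), $\|V-\widehat V\|_\infty\le H\zeta w/2$. Applying this to an optimal policy of each kernel proves (a). □

### C.2 Online learning

Put $\Lambda=\log(eH)\le H$. Implied constants depend on $n,A,\kappa$.

*The rule.* Start with all of $\mathcal P_\kappa$ as candidates. Run a test whenever the number of transitions observed from a state–action pair reaches a value $m\in\{1,2,4,\dots\}$ with $m\le H$. The test discards the candidates whose row at that pair is more than $n\sqrt{\Lambda/m}$ from the empirical row in $\ell_1$. It is skipped if no candidate would remain. There are at most $U=nA(1+\log_2H)=O(\Lambda)$ tests in total.

Between tests, follow an optimal deterministic stationary policy of a candidate $K$ that maximizes $V_K^*(o)$. A maximizer exists by compactness and continuity. Let $K^h$ be the candidate in use at time $h$, and let $\zeta_h$ be the $\ell_1$ error of its row at $(S_h,A_h)$.

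*The errors.* Draw each pair's successive next states in advance, independently. By Hoeffding's inequality in each coordinate, $P$ passes every test except on an event of probability at most $2nUe^{-2\Lambda}=O(1/H)$.

Outside that event, $V^*_{K^h}(o)\ge V_P^*(o)$ for all $h$. Moreover, if the current pair has $v\ge1$ earlier visits, its latest test gives $\zeta_h\le2n\sqrt{2\Lambda/\min\{v,H\}}$. The visits with $v\le H$ contribute $O(\sqrt{H\Lambda})$ to $\sum_h\gamma^h\zeta_h$, since $\sum_{1\le v\le H}v^{-1/2}\le2\sqrt H$. The later visits contribute the same order, since $\sum_h\gamma^h=H$. On the exceptional event, use $\zeta_h\le2$ and $0\le V^*\le H$. Altogether,

$$\mathbb E\sum_h\gamma^h\zeta_h=O(\sqrt{H\Lambda}),\qquad \mathbb E\sum_h\gamma^h(1-\gamma)V^*_{K^h}(o)\ge V_P^*(o)-O(1). \tag{9}$$

*The telescoping sum.* Put $f_h=V^*_{K^h}-V^*_{K^h}(o)\mathbf 1$, so that $|f_h|\le w$. Let $\mathbb E_h$ denote expectation given the history through $(S_h,A_h)$. The Bellman equation of $K^h$, with (2) and (8), gives

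$$
\begin{aligned}
(1-\gamma)V^*_{K^h}(o)&=K^h_{S_hA_h}(\rho+\gamma f_h)-f_h(S_h)\\
&\le\mathbb E_h\big[\rho(S_{h+1})+\gamma f_h(S_{h+1})-f_h(S_h)\big]+w\zeta_h .
\end{aligned}
$$

Multiply by $\gamma^h$, sum, and take expectations. The $f_h$ terms telescope between consecutive tests and total at most $2w(U+1)$ on every path. By (9), the expected return is at least $V_P^*(o)-O(\sqrt{H\Lambda})$. Dividing by $H$ proves (b). □

## D PROOF OF THE LOWER BOUNDS

Fix a learner. Its seed includes all randomness used in acquisition, estimation, and execution.

### D.1 One comparison for both risks

Let $P^0$ be a kernel whose rows are all supported on a set $R$ and all give the same mass $\beta$ to a state $j$. Let $\nu$ be a law with $\nu_j=0$, and let $0<\tau\le1/(8H)$. For $i=1,2$, obtain $P^i$ by adding $\tau(e_j-\nu)$ to the row of action $i$ at every state of $R$. Write $Z^0$ for the exact normalized critic table of $P^0$.

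**Lemma 5** (Faint probe)**.** *Suppose $P^1,P^2\in\mathcal P_\kappa$, and their normalized critics are within $\delta$ of $Z^0$ at all labels outside a set $F$. If the learner, run on $Z^0$, avoids $F$ with probability at least $\pi$, then its worst-case expected recovery and execution losses are at least $\pi\tau/4$.*

*Proof.* Give $P^i$ the table that is exact on $F$ and equals $Z^0$ elsewhere. Both instances are admissible. Fix a seed that avoids $F$ on $Z^0$. It receives the same replies in both instances, so it produces the same estimate and the same history-dependent policy.

The two kernels differ by $2\tau$ in $\ell_1$ on some row. Their recovery losses therefore sum to at least $2\tau$.

For execution, take $\rho=e_j$ and $o\in R$. Under $P^i$, the expected reward at step $h$ is $\beta+\tau\Pr_i(S_h\in R,\,A_h=i)$. Every row gives $R$ mass at least $1-\tau$, so always playing $i$ earns at least $\beta+\tau(1-\tau)$ per step.

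Corresponding rows of $P^1$ and $P^2$ are within total variation $\tau$. The learner's two trajectories can thus be coupled to agree through $A_h$ except with probability $h\tau$. It follows that $\Pr_1(A_h=1)+\Pr_2(A_h=2)\le1+h\tau$. The two execution losses sum to at least

$$\frac\tau H\sum_{h\ge0}\gamma^h(1-2\tau-h\tau)\ge\tau(1-2\tau-H\tau)\ge\frac\tau2 .$$

Every other seed has nonnegative losses. Average over the seed and take the worse of the two instances. □

### D.2 Two unread labels

*Proof of Theorem 3(a).* Let every row of $P^0$ be uniform on $R=S$. On its table, each seed leaves at least two labels unread. So some pair $F=\{j,k\}$ is avoided with probability at least $n^{-2}$.

Take $\nu=e_k$ and $\tau=\kappa/(8nH)$. Then $P^1,P^2$ are stochastic and have diameter $\tau\le\kappa$. For $g\notin F$, every row of all three kernels gives $g$ mass $1/n$, so $Q_g\equiv H/n$ in each. Lemma 5 applies with $\delta=0$. □

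### D.3 Too few rounds

*Proof of Theorem 3(b).* We may assume that the learner reads exactly $n-1$ labels within $t$ rounds on every sequence of replies. To arrange this, extend it arbitrarily to impossible sequences, pad its $t$-th batch or a spare round, and ignore the added replies.

*The cores.* For each set $R$ of $b+1$ labels, let $u$ be uniform on $R$ and define $P^R$ as follows. At states in $R$, actions $3,\dots,b+3$ have the exclusion rows $\mathrm{Unif}(R\setminus\{g\})$, one for each $g\in R$. Every other row is $u$. No row leaves $R$, so the critics of $P^R$ vanish at all labels outside $R$.

*Choosing the core.* Fix a seed and answer every query with zeros. Since $tb<n-1$, some batch contains a set $R$ of $b+1$ labels. The earlier batches avoid $R$, so on the exact table of $P^R$ this seed names the same batches up to and including that one. It therefore reads all of $R$ and omits some $j\notin R$.

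There are at most $n^{b+2}$ pairs $(R,j)$ with $j\notin R$. Hence, for one fixed pair, the learner omits $j$ on the table of $P^R$ with probability at least $n^{-(b+2)}$. Take $P^0=P^R$, $F=\{j\}$, $\nu=u$, and $\tau=\delta H^2\le1/(8b^2H)$. It remains to check the hypotheses of Lemma 5.

*Diameter.* Two exclusion rows are at distance $1/b$. The tilted row $(1-\tau)u+\tau e_j$ is at distance $\tau$ from $u$. Both it and $u$ share mass at least $(1-\tau)b/(b+1)$ with each exclusion row, and this is at least $1-1/b$ because $\tau\le b^{-2}$. So the diameter is $1/b\le\kappa$.

*Critics.* For $g\notin R\cup\{j\}$, the critic is zero in all three kernels. For $g\in R$, the column

$$M_g=e_g+\frac{\gamma}{b+1}\mathbf 1_{S\setminus R}$$

solves (1) in all three. Indeed, the row excluding $g$ has zero continuation at states in $R$, and every other state moves by $u$. So $Q_g/H$ changes only at the tilted rows, and there by

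$$\frac\tau H\,\big|(e_j-u)M_g\big|=\frac{\tau}{(b+1)H^2}\le\delta .$$

Lemma 5 now bounds both risks below by $\delta H^2/(4n^{b+2})$. □
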